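# Beyond Metric Entropy in Online Classification: Tree Packings and List Decoding for Relaxed Benchmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online binary classification against a comparator that is charged whenever it errs within distance $\gamma$ of an instance. Montasser, Shetty and Zhivotovskiy bounded the regret of VC classes from above using metric entropy at scale $\gamma$, and from below using metric entropy at scale $2\gamma$. We show that neither quantity determines the regret, even on the Euclidean ball. In every metric space, the worst-case complexity of classes of bounded VC dimension is instead determined, up to a power arbitrarily close to one, by the depth of a tree of balls with bounded overlap. The permitted overlap must grow with the VC dimension. For each fixed $v$, there are convex bodies in $\mathbb R^{d+1}$ on which every class of VC dimension $v$ has regret $O(\sqrt{T\log d})$, while a class of VC dimension at most $v+2$ has regret $\Omega(\sqrt{Td})$. We also find the optimal rate on the Euclidean ball at every margin, for fixed VC dimension. Finally, for data in an unknown $s$-dimensional subspace, the ambient dimension can be replaced by $s^2$, and by nothing smaller.

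**Keywords:** online learning, generalized margin, regret lower bounds, VC dimension, Littlestone dimension, list decoding

## 1 Introduction

The Littlestone dimension characterizes online classification (Littlestone, 1988; Ben-David, Pál, and Shalev-Shwartz, 2009), and it is infinite even for thresholds on an interval. Montasser, Shetty, and Zhivotovskiy (2025), henceforth MSZ, avoid this obstacle by relaxing the benchmark. For a metric space $(\mathcal X,\rho)$ and a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, they compare the learner's expected number of mistakes with

$$\mathsf{OPT}^\gamma_{\rm pert}=\min_{h\in\mathcal H}\sum_{t=1}^T\max_{z\in B(x_t,\gamma)}\mathbb 1[h(z)\ne y_t].\tag{1}$$

Let $\mathsf N(\gamma)$ be the covering number of $\mathcal X$ at scale $\gamma$. For VC dimension $v$, they prove two bounds.

- Every class admits regret $O\big(\sqrt{Tv\log(e\mathsf N(\gamma)/v)}\big)$. The learner rounds each instance to a cover.
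- Some class forces regret $\Omega\big(\sqrt{Tv\log(\mathsf N(2\gamma)/v)}\big)$. The class is a product of thresholds on disjoint balls, following Haghtalab, Roughgarden, and Shetty (2024).

These bounds match when the two entropies are comparable. In high dimension, however, doubling the radius can reduce an exponential covering number to one. The bounds also assume that the learner knows which set to cover, whereas low-dimensional structure in the data is usually unknown. This leaves a basic question.

> Which geometric quantity governs the regret of VC classes relative to $\mathsf{OPT}^\gamma_{\rm pert}$, and are products of thresholds the hardest classes?

**Notation and Preliminaries.** Fix $\gamma>0$ and write $B(x)=B(x,\gamma)=\{z\in\mathcal X:\rho(x,z)\le\gamma\}$. We use $\log$ for base two, and $\lesssim,\asymp$ hide universal constants. The dual VC dimension $\mathsf{vc}^\star(\mathcal H)$ is the largest number of hypotheses on which points of $\mathcal X$ realize all sign patterns. Assouad (1983) showed that $\mathsf{vc}^\star<2^{\mathsf{vc}+1}$ and $\mathsf{vc}<2^{\mathsf{vc}^\star+1}$.

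To model prior knowledge, the learner is promised that all instances lie in a single, unknown member of a family $\mathcal A$ of subsets of $\mathcal X$. Unless stated otherwise, $\mathcal A=\{\mathcal X\}$, which is the setting of MSZ.

A *tree* of depth $n$ assigns an instance $x_u$ to each *node* $u\in\{\pm1\}^{<n}$. A *leaf* $y\in\{\pm1\}^n$ determines the *branch* $(x_{y_{<t}})_{t\le n}$. We always require each branch to lie in a member of $\mathcal A$. The tree is *shattered* if every leaf $y$ has a *witness* $h_y\in\mathcal H$ with

$$h_y\equiv y_t\ \text{ on }B(x_{y_{<t}})\qquad\text{for all }t\le n.$$

Let $\mathsf{lit}_\gamma(\mathcal H)$ be the supremum of the depths of shattered trees. Known results give the following (see Appendix A).

**Claim 1.** *For any $\mathcal A$, if $\mathsf{lit}_\gamma(\mathcal H)\ge1$, then the minimax regret relative to (1) is $\Theta\big(\min\{T,\sqrt{T\,\mathsf{lit}_\gamma(\mathcal H)}\}\big)$.*

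Our object of study is therefore

$$\mathsf L_v=\sup\{\mathsf{lit}_\gamma(\mathcal H):\mathsf{vc}(\mathcal H)\le v\}.$$

For $T\ge\mathsf L_v$, the worst-case regret at VC dimension $v$ is $\Theta(\sqrt{T\mathsf L_v})$.

## 2 Our Contributions

We use two relaxations of a packing. The first is the standard notion of a list-decodable code.

**Definition 1.** A list of instances, with repetitions allowed, is a *$k$-fold packing* if every point of $\mathcal X$ lies in at most $k$ of their balls. Let $\mathsf P_k$ be the supremum of the lengths of such lists.

**Definition 2.** A tree is a *$k$-fold tree packing* if its instances form a $k$-fold packing and the balls along each branch are pairwise disjoint. Let $\mathsf D_k$ be the supremum of the depths of such trees.

Neither definition involves a hypothesis class. Directly from the definitions,

$$\mathsf N(2\gamma)\le\mathsf P_1\le\mathsf P_k\le k\,\mathsf N(\gamma),\qquad \mathsf D_k\le\min\{\mathsf P_1,\log(\mathsf P_k+1)\}.$$

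When $\mathcal A=\{\mathcal X\}$, we also have $\mathsf D_1=\lfloor\log(\mathsf P_1+1)\rfloor$.

### Main Result I: Tree Packings Govern the Regret.

> **Main Result I (Theorems 3 and 6).** For any metric space, any $\gamma>0$, any $\mathcal A$, and all integers $v,r\ge1$,
> $$\mathsf D_\kappa\ \le\ \mathsf L_v\ \le\ (400v)^{r+1}\,\mathsf D_K^{\,1+1/r},$$
> where $\kappa=\lfloor(2^{v+1}-2)/(v+1)\rfloor$ and $K=(r4^{v+2})^r$.

For fixed $r$, both overlaps are $2^{\Theta(v)}$. Thus every hard class of bounded VC dimension yields a tree packing of nearly the same depth, and every such packing yields a hard class. The overlap matters: $\mathsf D_2$ can be exponentially larger than $\mathsf D_1$.

### Main Result II: List Decoding and an Infinite Hierarchy.

MSZ observe that the dual VC dimension cannot replace metric entropy in their bound. We show that it plays a different role, as a list size.

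> **Main Result II (Theorems 7 and 8).** If $\mathsf{vc}(\mathcal H)\le v$ and $\mathsf{vc}^\star(\mathcal H)\le v^\star$, with $v,v^\star\ge1$, then some learner guarantees
> $$\sum_{t=1}^T\mathbb E\,\mathbb 1[\hat y_t\ne y_t]-\mathsf{OPT}^\gamma_{\rm pert}\lesssim\sqrt{T\min\{\mathsf P_1,\ v\log\mathsf P_{2v^\star}\}}.$$
> The list size is optimal up to a constant factor. Moreover, for each fixed $v$ there is a $\gamma$ such that, on the Euclidean cylinders $[0,2d]\times B_2^d$,
> $$\mathsf L_v=\Theta(\log d)\qquad\text{and}\qquad\mathsf L_{v+2}=\Theta(d).$$

Here $B_2^d$ is the Euclidean unit ball. Consequently, **no formula of the form $f(v)\cdot g(\mathcal X,\gamma)$ describes $\mathsf L_v$**, even up to polynomial transformations. This rules out every replacement for metric entropy that depends only on the space and the margin.

### Main Result III: The Euclidean Ball at Every Margin.

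> **Main Result III (Theorems 9 and 10).** On $B_2^d$, for each fixed $v\ge2$ and uniformly over $d$ and $0<\gamma<1$,
> $$\mathsf L_v=\Theta\left(\min\left\{d\log\frac2\gamma,\ \frac1{(2\gamma^2-1)_+}\right\}\right).$$
> In every metric space, $\mathsf L_1=\log\mathsf P_1+O(1)$.

We read $1/0$ as infinity. At $\gamma=3/4$, the upper bound of MSZ is of order $\sqrt{Tvd}$, but every class has regret $O(\sqrt T)$. At $\gamma=1/\sqrt2$, their lower bound is vacuous, and thresholds on disjoint balls force only $\sqrt{T\log d}$. Yet a class of VC dimension two forces $\sqrt{Td}$, which is the rate for the class of *all* classifiers.

### Main Result IV: Unknown Low-Dimensional Domains.

Tree packings also differ from metric entropy at small margins, once the domain is unknown.

> **Main Result IV (Theorem 11).** Let $\mathcal X=B_2^d$, $\gamma\le1/16$, and $d$ be sufficiently large. If the instances lie in an unknown subspace of dimension $s\ge2$, and $v\le\gamma^{-s/12}$, then
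> $$\mathsf L_v\asymp vs^2\log(1/\gamma).$$
> If they lie on an unknown curve of length at most one, then $\mathsf L_v\asymp1/\gamma$ for every $v\ge1$.

For a known subspace or curve, the argument of MSZ gives $O(vs\log(1/\gamma))$ and $O(v\log(1/\gamma))$, respectively. Their bound therefore cannot be made adaptive to the metric entropy of the data.

## 3 Discussion and Related Work

Our results are consistent with the theorems of MSZ, and concern regimes that those theorems leave undetermined. Main Result I is intended for bounded VC dimension. We do not know whether its exponent $1+1/r$ can be replaced by one with overlap depending only on $v$.

**Margins and Partial Concept Classes.** As MSZ note, benchmark (1) is an online problem for a partial concept class in the sense of Alon et al. (2021). Littlestone trees with an input margin also appear in Gourdeau et al. (2022). Ashlagi et al. (2026) find sharp margin thresholds for batch learning of distance-based classes in metric spaces. We ask how geometry controls the online complexity of arbitrary VC classes.

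**Smoothed Online Learning.** Blanchard, Shetty, and Rakhlin (2026) show that generalized thresholds decide whether a family of distributions makes all VC classes learnable. Their quantitative bounds count disjoint regions that can carry mass. Thresholds also decide learnability here: by Claim 2 and Theorem 9, $\mathsf L_v$ is finite exactly when $\mathsf P_1$ is. They can nevertheless underestimate $\mathsf L_2$ exponentially.

**List Decoding and Helly-Type Theorems.** The critical radius $\sqrt{k/(k+1)}$ in Theorem 8 is classical in the theory of multiple packings (Blachman and Few, 1963; Alon, Bukh, and Polyanskiy, 2019). Lemma 5 adapts the double counting in the fractional Helly theorem of Matoušek (2004). Combining it with minimax duality follows Alon and Kleitman (1992), and Theorem 7 is a quantitative relative of Matoušek's $(p,q)$-theorem. The additional difficulty in Theorem 3 is to preserve disjointness along branches while losing little depth. For $k=1$, the class in Theorem 6 is the familiar tree class of VC dimension one (see Ben-David, 2015).

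## 4 Tree Packings in General Metric Spaces

Throughout this section, $\mathcal A$ is arbitrary. We first record two elementary bounds, the second of which is the argument of MSZ.

**Claim 2.** *The balls along a branch of a shattered tree are pairwise disjoint. Moreover, if $\mathsf{vc}(\mathcal H)\le v$, then $\mathsf{lit}_\gamma(\mathcal H)\le\min\{\mathsf P_1,\ v\log(\mathsf N(\gamma)+1)\}$.*

*Proof.* Suppose the node $w$ extends $ua$, where $a\in\{\pm1\}$. The witness of a leaf extending $w(-a)$ equals $a$ on $B(x_u)$ and $-a$ on $B(x_w)$. These balls are therefore disjoint, which gives the first bound. Witnesses of distinct leaves disagree on a whole ball, and hence somewhere on any $\gamma$-cover. The Sauer–Shelah lemma gives the second bound. ∎

**Theorem 3.** *Let $\mathsf{vc}(\mathcal H)\le v$ with $v\ge1$, and put $v^\star=\max\{1,\mathsf{vc}^\star(\mathcal H)\}$. For every integer $r\ge1$ and $k=(4r(v^\star)^2)^r$,*

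$$\mathsf{lit}_\gamma(\mathcal H)\le(400v)^{r+1}\,\mathsf D_k^{\,1+1/r}.$$

Since $v^\star<2^{v+1}$, this implies the upper bound in Main Result I.

**High-Level Strategy.** A shattered tree already has disjoint balls along its branches, but different branches may overlap heavily. The VC bound lets us draw a random subtree whose witnesses rarely disagree at any fixed point (Lemma 4). The dual VC bound then makes it unlikely that $2v^\star$ independent subtrees share any point of disagreement (Lemma 5). Applying this at every node, with enough strength for a union bound over the whole tree, would cost a square root in depth. We instead apply it at $r$ nested scales, take union bounds only near a given branch, and discard the branches where they fail.

A *subtree* of depth $n$ of a tree of depth $m$ is a map $\iota:\{\pm1\}^{\le n}\to\{\pm1\}^{\le m}$ that sends leaves to leaves and makes $\iota(u)a$ a prefix of $\iota(ua)$. It inherits the instances $x_{\iota(u)}$ and witnesses $h_{\iota(y)}$, so subtrees of shattered trees are shattered. Its *region* is the set of points at which its witnesses do not all agree. The region contains all the balls of the subtree.

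A random set $S$ is *$\theta$-spread* if $\Pr[z\in S]\le\theta$ for every $z\in\mathcal X$. All random sets below take finitely many values.

**Lemma 4.** *Let $\mathsf{vc}(\mathcal H)\le v$, and let $v,n,\lambda\ge1$ and $W\ge2^n$ be integers. Every shattered tree of depth $m\ge49\lambda v\log W$, with fixed witnesses, has a random subtree of depth $n$ whose region is $W^{-16\lambda}$-spread.*

*Proof.* Choose one point for each sign pattern realized by the witnesses. By the finite minimax theorem, it suffices to find, for each distribution $\mu$ on these points, a subtree whose region has measure at most $W^{-16\lambda}$.

Put $\theta=W^{-16\lambda-1}$ and $M=(60/\theta)^v$. Lemma 12 partitions the leaves into at most $M$ groups, within each of which any two witnesses disagree with $\mu$-probability at most $\theta$. We have

$$3n+2\log M\le(32\lambda+17)v\log W\le m.$$

By Lemma 13, the largest group contains the leaves of a subtree of depth $n$. Comparing each of its witnesses with a fixed one shows that its region has measure at most $2^n\theta\le W^{-16\lambda}$. ∎

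**Lemma 5.** *Let $\mathsf{vc}^\star(\mathcal H)\le v^\star$, let $1\le v^\star<q\le W$ be integers, and put $\lambda=\lceil q/(q-v^\star)\rceil$. Let $S_1,\dots,S_q$ be independent $W^{-16\lambda}$-spread sets, each always a Boolean combination of at most $W$ hypotheses. Then*

$$\Pr[S_1\cap\dots\cap S_q\ne\emptyset]\le W^{-3q}.$$

*Proof.* Call this probability $p$. Put $m=W^{16\lambda}$ and take independent copies $S_{i,1},\dots,S_{i,m}$ of each $S_i$. Together they involve at most $qmW$ hypotheses. By the dual Sauer–Shelah lemma, points of $\mathcal X$ have at most $\Pi=(2qmW)^{v^\star}$ membership patterns in these sets.

Let $Z_i=\max_z\sum_j\mathbb 1[z\in S_{i,j}]$. For each fixed $z$, the sum has mean at most one. Symmetrization, Massart's finite class lemma and Jensen's inequality give

$$\mathbb EZ_i\le1+2\sqrt{2\,\mathbb EZ_i\,\ln\Pi}\le1+\tfrac12\mathbb EZ_i+4\ln\Pi.$$

Since $\lambda\le q\le W$, we have $\ln\Pi\le W(16\lambda+3)\ln W\le9W^3$. Hence $\mathbb EZ_i\le90W^3$.

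Each membership pattern accounts for at most $\prod_iZ_i$ tuples $(j_1,\dots,j_q)$ with $\bigcap_iS_{i,j_i}\ne\emptyset$. Taking expectations and using independence, $pm^q\le\Pi(90W^3)^q$. Therefore

$$p\le(180W^5)^q\,m^{-(q-v^\star)}\le(180W^{-11})^q\le W^{-3q}.\qquad∎$$

*Proof of Theorem 3.* Put $q=2v^\star$, so that $\lambda=2$ in Lemma 5 and $k=(rq^2)^r$. For an integer $b\ge2$, define

$$\ell=b^r,\qquad n_0=b+\lceil\log(q\ell)\rceil,\qquad n_i=(98vb)^in_0,\qquad W_i=2^{n_i}.$$

We will prove that

$$\mathsf{lit}_\gamma(\mathcal H)\ge n_r\quad\Longrightarrow\quad\mathsf D_k\ge\lfloor(\ell-2)/3\rfloor.\tag{2}$$

*Extracting a random subtree.* We define procedures $\mathsf{Extract}_i$, which take a shattered tree of depth $n_i$ and return a subtree of depth $b^i$. The procedure $\mathsf{Extract}_0$ returns a fixed subtree of depth one.

The input to $\mathsf{Extract}_{i+1}$ has depth $bm_i$, where $m_i=98vn_i$. Cut it into $b$ layers of depth $m_i$. Each string at the top of a layer is the root of a *piece* of depth $m_i$. Each piece is shattered, with witnesses taken from fixed leaves below it. Starting with the top piece, do the following.

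1. Draw a subtree $\mathcal T$ of the piece using Lemma 4, with $n=n_i$, $W=W_i$ and $\lambda=2$.
2. Run $\mathsf{Extract}_i(\mathcal T)$.
3. Unless this is the last layer, each leaf of the result is the root of a piece in the next layer. Process those pieces in the same way, with fresh randomness.

Gluing the results gives a subtree of depth $b^{i+1}$.

Apply $\mathsf{Extract}_r$ to a shattered tree of depth $n_r$. From now on, nodes and leaves refer to the output, which has depth $\ell$. For a node $w$ whose length is a multiple of $b^i$, the *$i$-block* rooted at $w$ is $\{wu:|u|<b^i\}$. Thus $0$-blocks are single nodes and the $r$-block is the whole tree. Two blocks are *incomparable* if neither root is a prefix of the other.

For $i<r$, each $i$-block $\beta$ is produced by one call $\mathsf{Extract}_i(\mathcal T)$. Let $S(\beta)$ be the region of that $\mathcal T$. It contains all balls of $\beta$ and is a Boolean combination of at most $W_i$ hypotheses.

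*Independence.* Give each block an independent random seed for its draw in Step 1. The piece used for an $i$-block rooted at $w$ depends only on the seeds of blocks rooted at proper prefixes of $w$, and of larger blocks rooted at $w$.

Fix pairwise incomparable $i$-blocks $\beta_1,\dots,\beta_q$, and condition on all seeds except theirs. Their pieces are then determined, so their regions are independent and $W_i^{-32}$-spread. As $q\le W_i$, Lemma 5 gives

$$\Pr[S(\beta_1)\cap\dots\cap S(\beta_q)\ne\emptyset]\le W_i^{-3q}.\tag{3}$$

*Discarding bad leaves.* An $i$-block is *near* a leaf $y$ if the root of the $(i+1)$-block containing it is a prefix of $y$. The number of $i$-blocks near $y$ is at most $\ell\,2^{b^{i+1}}\le W_i$.

Call $y$ *bad* if, for some $i<r$, there are $q$ pairwise incomparable $i$-blocks near $y$ whose regions share a point. Otherwise call it *good*. By (3),

$$\Pr[y\text{ is bad}]\le\sum_{i<r}W_i^{-2q}<\tfrac12.$$

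Fix an outcome in which at least half of the leaves are good. By Lemma 13, there is a subtree of depth $\lfloor(\ell-2)/3\rfloor$ with only good leaves. By Claim 2, its balls are disjoint along branches.

*Bounding the overlap.* Fix $z\in\mathcal X$. Let $U$ be the set of nodes that are prefixes of good leaves and whose balls contain $z$. By Claim 2, no member of $U$ is a proper prefix of another. We show that $|U|\le k$.

Fix an $(i+1)$-block, and let $\mathcal B$ be the set of $i$-blocks inside it that meet $U$. Order $\mathcal B$ by the prefix order on roots. If $\mathcal B$ is nonempty, all its members are near one good leaf, and all their regions contain $z$. Hence antichains in $\mathcal B$ have fewer than $q$ members.

Now let $\beta_1,\dots,\beta_t$ be a chain in $\mathcal B$, listed from top to bottom. Choose $u_j\in U\cap\beta_j$, and a good leaf $y$ extending $u_t$. For $j<t$, the root of $\beta_j$ is a prefix of $y$. The node $u_j$ is not, since it would then be a proper prefix of $u_t$. So the path to $u_j$ departs from $y$ at a node of $\beta_j$.

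Let $\beta_j'$ be the largest block containing $u_j$ whose root is not a prefix of $y$. It is an $i'$-block for some $i'<i$. It is near $y$ by maximality, and its region contains $z$. The blocks $\beta'_1,\dots,\beta'_{t-1}$ are pairwise incomparable, because their roots depart from $y$ at different nodes. Since $y$ is good, each value of $i'$ occurs fewer than $q$ times. Thus $t\le i(q-1)+1\le rq$.

The lowest members of $\mathcal B$ form an antichain, and the chains ending at them cover $\mathcal B$. Hence $|\mathcal B|\le rq^2$. Applying this at each of the $r$ scales gives $|U|\le(rq^2)^r=k$, which proves (2).

*Choosing $b$.* We may assume that $\mathsf{lit}_\gamma(\mathcal H)\ge1$ and $1\le\mathsf D_k<\infty$. Take

$$b=\lceil(3\mathsf D_k+5)^{1/r}\rceil\le2(8\mathsf D_k)^{1/r}.$$

The conclusion of (2) is then false, so $\mathsf{lit}_\gamma(\mathcal H)<n_r$. Since $q<2^{v+2}$, we have $n_0\le b+v+3+rb\le6vrb$. Therefore

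$$n_r\le6r\,98^r(vb)^{r+1}\le768r\,196^rv^{r+1}\mathsf D_k^{1+1/r}\le(400v)^{r+1}\mathsf D_k^{1+1/r}.\qquad∎$$

**Theorem 6.** *Every $k$-fold tree packing is shattered by a class $\mathcal H$ that realizes at most $km+1$ patterns on any $m$ points and has $\mathsf{vc}^\star(\mathcal H)\le2k$. In particular, $\mathsf L_v\ge\mathsf D_k$ whenever $k(v+1)+1<2^{v+1}$.*

This gives the lower bound in Main Result I, including $\mathsf L_1\ge\mathsf D_1$ and $\mathsf L_2\ge\mathsf D_2$.

*Proof.* For each leaf $y$, define

$$h_y(z)=+1\quad\Longleftrightarrow\quad z\in\bigcup_{t:\,y_t=+1}B(x_{y_{<t}}).\tag{4}$$

Disjointness along branches makes $h_y$ a witness for $y$.

Given $m$ points, mark the string $u(+1)$ whenever $B(x_u)$ contains one of them. At most $km$ strings are marked. The pattern of $h_y$ on these points is determined by the set of marked prefixes of $y$. That set is either empty or determined by its longest member. So there are at most $km+1$ patterns.

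For fixed $z$, the leaves with $h_y(z)=+1$ form at most $k$ intervals in lexicographic order. Thus no point gives the pattern $+,-,\dots,-,+$ to $2k+1$ leaves listed in that order. ∎

## 5 List Decoding and the VC Hierarchy

A single application of the two lemmas replaces covers by list-decodable codes, with linear dependence on $v$.

**Theorem 7.** *Let $\mathsf{vc}(\mathcal H)\le v$ and $\mathsf{vc}^\star(\mathcal H)\le v^\star$, with $v,v^\star\ge1$. For any $\mathcal A$ and every $k\ge v^\star$,*

$$\mathsf{lit}_\gamma(\mathcal H)\le49\left\lceil\frac{k+1}{k+1-v^\star}\right\rceil v\log(\mathsf P_k+1).$$

Taking $k=2v^\star$ and using Claims 1 and 2 gives the regret bound in Main Result II.

*Proof.* Assume $\mathsf P_k<\infty$. Put $q=k+1$, $\lambda=\lceil q/(q-v^\star)\rceil$ and $W=\mathsf P_k+1$. Since repetitions are allowed in packings, $W\ge q$.

If the bound fails, Lemma 4 supplies a random subtree of depth one with a $W^{-16\lambda}$-spread region. Draw $W$ independent copies. By Lemma 5, some $q$ of their regions share a point with probability at most $W^qW^{-3q}<1$. For some outcome, their $W$ instances therefore form a $k$-fold packing. This contradicts $W>\mathsf P_k$. ∎

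The next theorem shows that no such bound holds with list size $k\le v^\star/2-1$.

**Theorem 8.** *Fix an integer $k\ge1$ and $\gamma$ with $\frac{k}{k+1}<\gamma^2<\frac{k+1}{k+2}$. There are $c,C>0$, depending only on $k$ and $\gamma$, such that the following hold on $\mathcal X=[0,2d]\times B_2^d$ for all $d\ge2$.*

1. *$\mathsf P_k\le Cd$, and every class with $\mathsf{vc}^\star(\mathcal H)\le k$ has $\mathsf{lit}_\gamma(\mathcal H)\le C\log d$.*
2. *Some class with $\mathsf{vc}(\mathcal H)\le\log(k+1)+1$ and $\mathsf{vc}^\star(\mathcal H)\le2k+2$ has $\mathsf{lit}_\gamma(\mathcal H)\ge cd$.*

*In particular, for $k=2^{v+1}-1$, we have $\mathsf L_v=\Theta(\log d)$ and $\mathsf L_{v+2}=\Theta(d)$.*

*Proof.* For part 1, put $\eta=\gamma^2(k+1)/k-1>0$. Cut the cylinder along its first coordinate into $\lceil2d/\sqrt\eta\rceil$ slabs of width at most $\sqrt\eta$. Consider the members of a $k$-fold packing in one slab. Call two of them *close* if their squared distance is at most $2+2\eta$, and *far* otherwise.

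The $B_2^d$-components of a far pair have squared distance greater than $2+\eta$, and hence inner product less than $-\eta/2$. By Lemma 14(c), at most $1+2/\eta$ members are pairwise far.

If $k+1$ members were pairwise close, Lemma 14(d) would give a point of $\mathcal X$ within squared distance $(1+\eta)k/(k+1)=\gamma^2$ of each. This is impossible in a $k$-fold packing. Ramsey's theorem now bounds the number of members in a slab by a function of $k$ and $\eta$. Thus $\mathsf P_k=O(d)$. Apply Theorem 7 with $v^\star=k$ and $v=2^{k+1}$.

For part 2, choose $a\in(0,1)$ with $(1-a)\frac{k+1}{k+2}>\gamma^2$, and let $n=\max\{1,\lfloor a^2d/2\rfloor\}\le d$. Lemma 14(a) and a union bound let us choose unit vectors $e_u\in\mathbb R^d$, for $u\in\{\pm1\}^{<n}$, one at a time with pairwise inner products at most $a$. Set

$$x_u=(2|u|,\,e_u).$$

Balls on different levels are disjoint because $\gamma<1$. By Lemma 14(b), no $k+2$ balls on one level share a point. This is a $(k+1)$-fold tree packing. By Theorem 6, the class (4) shatters it and has dual VC dimension at most $2k+2$.

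Suppose this class shatters points $z_1,\dots,z_m$ in the VC sense. Each $z_j$ lies in some ball of the tree, and all balls containing it are on a single level $t_j$. Its label under $h_y$ depends only on $y_{\le t_j+1}$. Assume that $t_m$ is the largest of these levels. The condition $h_y(z_m)=+1$ leaves at most $k+1$ choices of $y_{\le t_m+1}$, each of which determines all $m$ labels. Hence $2^{m-1}\le k+1$.

Finally, let $k=2^{v+1}-1$. Part 1 applies to all classes of VC dimension at most $v$, and the class in part 2 has VC dimension at most $v+2$. The remaining bounds follow from $d\le\mathsf P_1\le Cd$, Theorem 6 and Claim 2. ∎

**Remark 1.** The gap persists for growing VC dimension. Take $k=1$ and $\gamma=3/4$, and place $v$ copies of this construction side by side in $[0,2vd]\times B_2^d$. Their product has VC dimension at most $2v$, and concatenating their trees gives $\mathsf{lit}_\gamma\gtrsim vd$. The slab argument gives $\mathsf P_1\lesssim vd$, so a product of $2v$ thresholds on disjoint balls reaches only $O(v\log d)$.

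## 6 Refined Results for the Euclidean Ball

We first show that ordinary packings suffice at VC dimension one.

**Theorem 9.** *In every metric space, $\lfloor\log(\mathsf P_1+1)\rfloor\le\mathsf L_1\le\log\mathsf P_1+1$.*

*Proof.* The lower bound is Theorem 6. The upper bound adapts the standard exchange argument for pairing vertices of a tree by edge-disjoint paths.

Take a shattered tree of depth $n\ge1$, and choose one point for each sign pattern of its $2^n$ witnesses. Pair the witnesses so as to minimize the total number of disagreements within pairs on these points.

Suppose that two pairs $(f,f')$ and $(g,g')$ both disagree at a chosen point $z$. We may assume $f(z)=g(z)\ne f'(z)=g'(z)$. Re-pairing them as $(f,g)$ and $(f',g')$ saves two disagreements at $z$. It adds disagreements at another point $z'$ only if $f(z')=f'(z')\ne g(z')=g'(z')$. In that case the four hypotheses realize all patterns on $\{z,z'\}$, which is impossible. So the exchange contradicts minimality.

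The $2^{n-1}$ pairs therefore have disjoint disagreement sets. Each of these sets contains a ball, so $2^{n-1}\le\mathsf P_1$. ∎

**Theorem 10.** *Let $\mathcal X=B_2^d$ and $0<\gamma<1$. Put $\delta=2\gamma^2-1$ and $\Lambda=\min\{d\log(2/\gamma),1/\delta_+\}$. For every $v\ge2$,*

$$\Lambda\lesssim\mathsf L_v\lesssim v\Lambda.$$

*If $\gamma\ge1/\sqrt2$, then $\mathsf L_v\asymp\Lambda$ for all $2\le v\le\infty$, whereas $\mathsf L_1\asymp\log(1+\Lambda)$.*

*Proof.* Claim 2 and $\mathsf N(\gamma)\le(3/\gamma)^d$ give $\mathsf L_v\lesssim vd\log(2/\gamma)$. Suppose that $\delta\ge0$. By convexity, the centers of disjoint balls are more than $2\gamma$ apart, so their inner product is less than $-\delta$. Claim 2 and Lemma 14(c) give

$$\mathsf L_\infty\le\mathsf P_1\le\min\{d+1,\,1+1/\delta\}\le2\Lambda.$$

For the lower bound, first let $\gamma\le1/4$. A volume comparison gives $\mathsf P_1\ge(2\gamma)^{-d}$, so $\mathsf D_1\gtrsim\Lambda$.

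Now let $\gamma>1/4$, and put $n=\lfloor\min\{d/400,\,1/(10\delta_+)\}\rfloor$. If $n\le1$, then $\Lambda\lesssim1\le\mathsf L_2$. Otherwise $n\gtrsim\Lambda$ and $\delta\le1/20$. We construct a two-fold tree packing of depth $n$.

Choose unit vectors $e_u\in\mathbb R^{d-n}$, level by level, that are orthogonal along branches and have all pairwise inner products at most $1/10$. To see that this is possible, draw $e_u$ uniformly from the unit sphere orthogonal to the vectors of its ancestors. That subspace has dimension at least $d/2$. By Lemma 14(a), a conflict with an earlier vector has probability at most $2^ne^{-d/400}<1$.

Let $p_0,\dots,p_{n-1}\in\mathbb R^n$ be unit vectors with pairwise inner products $-1/(n-1)$. Define the unit vectors

$$x_u=\big(\sqrt{0.9}\,e_u,\ \sqrt{0.1}\,p_{|u|}\big).$$

Along a branch, inner products equal $-1/(10(n-1))<-\delta$, so distances exceed $2\gamma$. All pairwise inner products are at most $1/5$. By Lemma 14(b), a point in three balls would require $\gamma^2\ge8/15$, whereas $\gamma^2\le21/40$. Hence $\mathsf L_2\ge\mathsf D_2\ge n$.

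For $\delta\ge0$, these bounds also show that $\mathsf P_1\asymp\Lambda$. Theorem 9 then determines $\mathsf L_1$. ∎

## 7 Unknown Low-Dimensional Domains

**Theorem 11.** *Let $\mathcal X=B_2^d$ and $\gamma\le1/16$.*

1. *Let $\mathcal A$ consist of the intersections of $\mathcal X$ with $s$-dimensional linear subspaces. If $s\ge2$, $1\le v\le\gamma^{-s/12}$ and $d\ge vs^2$, then $\mathsf L_v\asymp vs^2\log(1/\gamma)$.*
2. *Let $\mathcal A$ consist of the curves in $\mathcal X$ of length at most one. If $d\ge1/\gamma$, then $\mathsf L_v\asymp1/\gamma$ for all $v\ge1$.*

**High-Level Strategy.** In the lower bound for subspaces, half of the dimensions carry a product of thresholds. Each remaining dimension buys a fresh copy of that problem, in a direction that encodes all earlier labels. A positive label in a later copy then determines all labels in the earlier copies. This keeps the VC dimension from adding up across copies.

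*Proof of Theorem 11.* For the upper bound in part 1, consider the following learner. On receiving $x_t$, it computes $V_t=\operatorname{span}(x_1,\dots,x_t)$. Initially, and whenever this space grows, it chooses a $\gamma$-cover of $\mathcal X\cap V_t$ of size at most $(3/\gamma)^s$. It then restarts Halving on the restriction of $\mathcal H$ to that cover. It predicts at a cover point in $B(x_t)$.

Along a branch of a shattered tree, the witness is never eliminated. The learner therefore makes at most $(s+1)v\log(1+(3/\gamma)^s)$ mistakes. Since some branch makes it err at every node, this bounds the depth.

For the lower bound, put $m=\lfloor s/2\rfloor\ge s/3$ and $t=\lfloor(m/4)\log(1/\gamma)\rfloor\ge1$. By volume, $\frac12B_2^j$ contains at least $(4\gamma)^{-j}\ge\gamma^{-j/2}$ points at mutual distances greater than $2\gamma$.

Since $v2^t\le\gamma^{-m/2}$, we can choose $v$ disjoint ordered groups of $2^t-1$ such points in $\frac12B_2^m$. Let $\mathcal G$ be the product of the threshold classes on these groups. It has VC dimension $v$. Binary search in each group gives an ordinary Littlestone tree $(p_w)$ of depth $vt$, with witnesses $g_a$ for $a\in\{\pm1\}^{vt}$.

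Call a string a *tag* if its length is $jvt$ for some $0\le j<m$. There are fewer than $2^{mvt}\le\gamma^{-vm^2/4}$ tags, and $d-m\ge vm^2$. We can therefore assign the tags $\alpha$ vectors $e_\alpha\in\frac12B_2^{d-m}$ at mutual distances greater than $2\gamma$. The balls around the points $(p,e_\alpha)$, with $p$ in one of the groups, are pairwise disjoint. Define a tree of depth $mvt$ by

$$x_{\alpha w}=(p_w,e_\alpha),\qquad|w|<vt.$$

Each branch uses $m$ tags, so it spans at most $2m\le s$ dimensions.

Write a leaf as $y=a_1\cdots a_m$, with each $a_j$ of length $vt$. Let $h_y$ equal $g_{a_j}(p)$ on the ball around $(p,e_{a_1\cdots a_{j-1}})$, for every $p$ and $j$, and $-1$ elsewhere. These hypotheses shatter the tree, whose depth is $mvt\gtrsim vs^2\log(1/\gamma)$.

Consider a set that they shatter in the VC sense. Each of its points lies in one of the balls, and so has a tag. Suppose two points have different tags. Some hypothesis is positive on both, so one tag is a proper prefix of the other. A positive label at the point with the longer tag then determines the label of the other point, a contradiction. Hence all the points have the same tag. Their label patterns come from $\mathcal G$, so there are at most $v$ points.

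For part 2, the instances on a branch of a shattered tree are more than $2\gamma$ apart, by Claim 2 and convexity. A curve of length one contains at most $1+1/(2\gamma)$ such points.

Conversely, put $n=\lfloor1/(8\gamma)\rfloor$. The ball $4\gamma B_2^d$ contains at least $2^d\ge2^n$ points at mutual distances greater than $2\gamma$. Assign distinct ones to the nodes of a tree of depth $n$. Every branch lies on a polygonal curve of length at most $8\gamma n\le1$. By Theorem 6, $\mathsf L_1\ge\mathsf D_1\ge n$. ∎

## Appendix A: Auxiliary Lemmas

*Proof of Claim 1.* Ashkezari and Ben-David (2026) prove that a class with an arbitrary label space and multiclass Littlestone dimension $L$ admits regret $O(\min\{T,\sqrt{TL}\})$.

For $h\in\mathcal H$ and $A\in\mathcal A$, set $g_{h,A}(x)=y$ if $x\in A$ and $h\equiv y$ on $B(x)$. Otherwise give $x$ a label private to the pair $(h,A)$. On a sequence contained in a member of $\mathcal A$, the best of these functions makes exactly $\mathsf{OPT}^\gamma_{\rm pert}$ mistakes.

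In a shattered multiclass tree, every edge above the last level is consistent with two distinct functions. Its label is therefore $\pm1$. Removing the last level leaves a shattered tree in our sense, so $L\le\mathsf{lit}_\gamma(\mathcal H)+1$. Replacing predictions outside $\{\pm1\}$ by $+1$ adds no mistakes. This proves the upper bound.

The lower bound is the argument of Ben-David et al. (2009). Given a shattered tree of depth $n\le T$, split the rounds into $n$ nearly equal phases. In each phase, present the current instance with independent uniform labels, then move to the child given by the majority label. The learner makes $T/2$ mistakes in expectation. The witness of the final leaf is charged in (1) only for minority labels, whose expected number is $T/2-\Omega(n\sqrt{T/n})$. ∎

**Lemma 12 (Haussler, 1995).** *Let $v\ge1$, $0<\theta\le1$, and let $\mu$ be a finitely supported distribution. A class of VC dimension at most $v$ can be partitioned into at most $(60/\theta)^v$ groups of diameter at most $\theta$ in the pseudometric $\mu(h\ne h')$.*

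*Proof.* Haussler's theorem bounds the size of an $\varepsilon$-separated subclass by $e(v+1)(2e/\varepsilon)^v$. Take a maximal one with $\varepsilon=\theta/2$, and assign each hypothesis to a nearest member. Then use $e(v+1)\le(2e)^v$ and $8e^2<60$. ∎

The next lemma is a standard tree version of the Sauer–Shelah lemma (see, e.g., Pach, Solymosi, and Tardos, 2012).

**Lemma 13.** *Let $M\ge1$ and $m\ge3n+2\log M$. Any set of at least $2^m/M$ leaves of a tree of depth $m$ contains the leaves of a subtree of depth $n$.*

*Proof.* Let $f(m,n)$ be the largest size of a set of leaves containing no such subtree. Then $f(m,0)=0$ and $f(0,n)\le1$. If both halves of a set contain subtrees of depth $n-1$, the set contains one of depth $n$. Hence

$$f(m,n)\le f(m-1,n)+f(m-1,n-1).$$

Induction gives $f(m,n)<3^n(4/3)^m$. This is at most $2^m/M$, because $(3/2)^3>3$ and $(3/2)^2>2$. ∎

**Lemma 14.** *The following hold in Euclidean space.*

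- *(a) If $\xi$ is a uniform unit vector in an $m$-dimensional subspace, $\|w\|\le1$ and $a>0$, then $\Pr[\langle\xi,w\rangle>a]\le e^{-a^2m/2}$.*
- *(b) If $j$ unit vectors have pairwise inner products at most $a$, then every point is at squared distance at least $(1-a)(1-1/j)$ from one of them.*
- *(c) If $j$ vectors in $B_2^d$ have pairwise inner products less than $-\delta$, where $\delta\ge0$, then $j\le\min\{d+1,1+1/\delta\}$.*
- *(d) Any $k+1$ points with pairwise squared distances at most $\Delta$ are within squared distance $\Delta k/(2k+2)$ of a single point in their convex hull.*

*Proof.* Part (a) is the spherical cap bound (Ball, 1997, Lemma 2.2), and part (d) is Jung's theorem. For (b), let $\bar x$ be the mean of the vectors. For every $z$,

$$\frac1j\sum_i\|x_i-z\|^2\ge1-\|\bar x\|^2\ge1-\frac{1+(j-1)a}{j}=(1-a)\left(1-\frac1j\right).$$

In (c), the bound $d+1$ is classical (Rankin, 1955). The other bound follows from $0\le\|\sum_ix_i\|^2\le j-j(j-1)\delta$. ∎
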